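# Elementary Proofs of Metricity and Centroid Convergence for the Jensen-Bregman LogDet Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariance matrices serve as compact descriptors in computer vision, and the Jensen-Bregman LogDet Divergence (JBLD) compares two of them at the cost of three determinants. The JBLD search method of Cherian, Sra, Banerjee and Papanikolopoulos rests on two theorems: the square root of JBLD is a metric, and a fixed-point iteration converges to the JBLD centroid. We give short, self-contained proofs of both. The triangle inequality follows from a Cayley transform, two scalar bounds on the logarithm, and Cauchy–Schwarz. Convergence from every starting point follows from monotonicity and one trace computation.

## 1 Introduction

Searching a large collection of covariance descriptors calls for a dissimilarity measure that is cheap to evaluate and allows much of the collection to be discarded unseen. Cherian et al. [1] proposed the following one.

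**Definition 1.** *The Jensen-Bregman LogDet Divergence between positive definite matrices $X$ and $Y$ is*

$$J_{\ell d}(X,Y):=\log\left|\frac{X+Y}{2}\right|-\frac12\log|XY|. \tag{1}$$

They store the data in a metric tree built by recursive K-Means clustering. Their report does not label any single result as its main theorem, so we prove both results on which the method depends.

- **Metricity.** Pruning the tree requires the triangle inequality for $\sqrt{J_{\ell d}}$. This is Property 4 in [1, Section 3.1], where the proof is deferred to Sra [2]. It is Theorem 1 below.
- **Convergence.** Building the tree requires the centroid iteration to converge. This is the report's final theorem, [1, Theorem 14]. Theorem 4 below proves it for every initialization and shows that the limit is unique.

We also include the supporting bounds in [1, Theorems 8, 9 and 13]. These results are all known, and our contribution is the proofs of Theorems 1 and 4. Neither proof uses anything beyond basic linear algebra and calculus.

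Section 2 reviews earlier proofs. Section 3 establishes metricity and compares JBLD with other measures. Section 4 treats the centroid, and Section 5 concludes.

Throughout, $\mathcal S^d_{++}$ is the set of real symmetric positive definite $d\times d$ matrices, and $\mathcal I$ is the identity. For a matrix, $|\cdot|$ is the determinant, $\operatorname{Tr}$ the trace, and $\|\cdot\|_F$ the Frobenius norm. We write $X\le Y$ when $Y-X$ is positive semidefinite.

## 2 Related Work

Chebbi and Moakher [3] proved the triangle inequality for commuting matrices, and Sra [2] proved it in general. Sra's proof has three stages:

1. The scalar divergence is embedded in a Hilbert space, using Schoenberg's theory and a Gamma integral.
2. Minkowski's inequality gives the diagonal case.
3. The general case is reduced to the diagonal one by Fiedler's inequality $|X+Y|\ge\prod_j(\lambda_j^\downarrow(X)+\lambda_j^\downarrow(Y))$ for decreasingly ordered eigenvalues [4].

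Zhang's recent extension to tracial operator algebras [5] has the same stages, with an explicit scalar embedding and with the Fack–Kosaki inequality in the third.

Our proof needs none of these stages. It starts from the classical Cayley transform. The resulting determinant identity appears in Sra [6, Eq. (2.11)], where it transfers the already known metricity of JBLD to contractions. The step that we believe is new is the pair of estimates (5) and (6), which proves metricity directly.

For the centroid iteration, [1] appeals to the general convergence theory of the concave-convex procedure [7]. Uniqueness of the centroid is proved in [2, 3], and Weber and Sra [8] analyze the iteration through geodesic convexity. The shortest earlier convergence proof we know is the contraction argument of Sra [9, Theorem 4], which builds on [10, 11]. It is written for two matrices, a case going back to Ando [12], and extends to any number. It invokes three properties of the Thompson metric, including a strict contraction estimate, and then Banach's theorem. Hiai [13] treats more general equations for means, obtaining existence by monotone iteration and uniqueness from the Thompson metric.

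We keep the standard monotone iteration and replace the metric estimates by a trace. Taking the trace of a fixed-point equation is a familiar device for M-estimators of scatter [14]. It suffices here because only two *ordered* fixed points need to be compared. Unlike the contraction argument, this gives no convergence rate, and none is asserted in [1].

## 3 Jensen-Bregman LogDet Divergence

### 3.1 Properties

Since the determinant is multiplicative, $J_{\ell d}(PXP^T,PYP^T)=J_{\ell d}(X,Y)$ for every invertible $P$. Taking $P=Y^{-1/2}$, and writing $e^{u_1},\dots,e^{u_d}$ for the eigenvalues of $Y^{-1/2}XY^{-1/2}$, we get

$$J_{\ell d}(X,Y)=\sum_{j=1}^d\log\cosh(u_j/2). \tag{2}$$

Inverting $X$ and $Y$ changes the sign of every $u_j$, so $J_{\ell d}(X^{-1},Y^{-1})=J_{\ell d}(X,Y)$.

**Theorem 1** (Metricity). *The function $\sqrt{J_{\ell d}}$ is a metric on $\mathcal S^d_{++}$. In particular, for all $X,Y,Z\in\mathcal S^d_{++}$,*

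$$\sqrt{J_{\ell d}(X,Y)}\le\sqrt{J_{\ell d}(X,Z)}+\sqrt{J_{\ell d}(Z,Y)}. \tag{3}$$

*Proof.* Symmetry follows from (1), and nonnegativity and definiteness follow from (2). To prove (3), we may assume $Z=\mathcal I$, by congruence with $Z^{-1/2}$. The matrices

$$A=(X+\mathcal I)^{-1}(X-\mathcal I),\qquad B=(Y-\mathcal I)(Y+\mathcal I)^{-1}$$

are symmetric, have eigenvalues in $(-1,1)$, and satisfy

$$\frac{X+\mathcal I}{2}\,(\mathcal I-AB)\,\frac{Y+\mathcal I}{2}=\frac{(X+\mathcal I)(Y+\mathcal I)-(X-\mathcal I)(Y-\mathcal I)}{4}=\frac{X+Y}{2}.$$

Taking determinants shows that $|\mathcal I-AB|>0$ and

$$J_{\ell d}(X,Y)=J_{\ell d}(X,\mathcal I)+J_{\ell d}(Y,\mathcal I)+\log|\mathcal I-AB|. \tag{4}$$

Apply (4) to the pair $(X,X)$, and use $-\log(1-s)\ge s+s^2/2$ on the eigenvalues $s\in[0,1)$ of $A^2$. This gives

$$2J_{\ell d}(X,\mathcal I)=-\log|\mathcal I-A^2|\ge\operatorname{Tr}A^2+\tfrac12\operatorname{Tr}A^4, \tag{5}$$

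and likewise for $Y$ and $B$.

Next put $W=\mathcal I-AB$, and use $\log s\le s-1$ on the eigenvalues of $W^TW$:

$$\log|\mathcal I-AB|=\tfrac12\log|W^TW|\le\tfrac12\operatorname{Tr}(W^TW-\mathcal I)=-\operatorname{Tr}(AB)+\tfrac12\operatorname{Tr}(A^2B^2). \tag{6}$$

The right side is the Frobenius inner product of the pairs $(A,\,A^2/\sqrt2)$ and $(-B,\,B^2/\sqrt2)$. By (5), their squared norms are at most $2J_{\ell d}(X,\mathcal I)$ and $2J_{\ell d}(Y,\mathcal I)$. Cauchy–Schwarz therefore yields

$$\log|\mathcal I-AB|\le2\sqrt{J_{\ell d}(X,\mathcal I)\,J_{\ell d}(Y,\mathcal I)}.$$

Substituting this into (4) and taking square roots gives (3). □

The proof also settles the case of equality. Since (5) is strict when $A\ne0$, equality holds in (3) only when $Z=X$ or $Z=Y$. With adjoints in place of transposes, the same proof covers complex Hermitian positive definite matrices.

### 3.2 Connections to Other Metrics

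In the notation of (2), the Riemannian distance and the symmetrized Kullback–Leibler measure are given by

$$D_R^2=\|\log(Y^{-1/2}XY^{-1/2})\|_F^2=\sum_ju_j^2,$$

$$D_{kl}^2=\tfrac12\operatorname{Tr}(X^{-1}Y+Y^{-1}X-2\mathcal I)=\sum_j(\cosh u_j-1).$$

The next statement contains Theorems 8 and 9 of [1]. Its proof is the eigenvalue argument of [1, 2], included for completeness.

**Theorem 2** (Relations). *For $X,Y\in\mathcal S^d_{++}$, we have $8J_{\ell d}\le D_R^2\le2D_{kl}^2$. If also $m\mathcal I\le X,Y\le M\mathcal I$ with $m>0$, then*

$$D_R^2\le2\log(M/m)\,(J_{\ell d}+d\log2).$$

*Proof.* Comparing power series gives $1+v^2/2\le\cosh v\le e^{v^2/2}$ for real $v$. Together with (2), this proves the first claim. For the second, $\cosh v\ge e^{|v|}/2$ gives $\sum_j|u_j|\le2(J_{\ell d}+d\log2)$, and the hypothesis gives $|u_j|\le\log(M/m)$ for each $j$. □

## 4 K-Means with $J_{\ell d}$

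A centroid of $S_1,\dots,S_n\in\mathcal S^d_{++}$ is a minimizer of $F(X)=\sum_iJ_{\ell d}(X,S_i)$. The iteration proposed for it in [1, Eq. (28)] is

$$X_{t+1}=G(X_t),\qquad G(X):=\left[\frac1n\sum_{i=1}^n\left(\frac{S_i+X}{2}\right)^{-1}\right]^{-1}. \tag{7}$$

Differentiating (1) gives

$$\nabla F(X)=\sum_{i=1}^n(S_i+X)^{-1}-\frac n2X^{-1}=\frac n2\left(G(X)^{-1}-X^{-1}\right).$$

Thus the stationary points of $F$ are exactly the fixed points of $G$. Multiply $\nabla F(X)=0$ on the left by $X$, and use $X(S_i+X)^{-1}=\mathcal I-S_i(S_i+X)^{-1}$. Every such point then satisfies

$$\sum_{i=1}^nS_i(S_i+X)^{-1}=\frac n2\,\mathcal I. \tag{8}$$

We will also use that inversion reverses the order on $\mathcal S^d_{++}$. This follows from the identity $x^TP^{-1}x=\max_y\,(2x^Ty-y^TPy)$, obtained by completing the square.

We first recover [1, Theorem 13], although our convergence proof does not depend on it.

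**Theorem 3** (Location). *Every stationary point $X$ of $F$ satisfies*

$$\left(\frac1n\sum_{i=1}^nS_i^{-1}\right)^{-1}\le X\le\frac1n\sum_{i=1}^nS_i.$$

*Proof.* Equation (8) is equivalent to $\sum_i(S_i-X)(S_i+X)^{-1}=0$. Writing the last factor below as $(S_i+X)-2X$, we obtain

$$0\le\sum_i(S_i-X)(S_i+X)^{-1}(S_i-X)=\sum_i(S_i-X).$$

This is the upper bound. Inversion is a diffeomorphism of $\mathcal S^d_{++}$ that preserves $J_{\ell d}$, so $X^{-1}$ is stationary for the data $S_i^{-1}$. Hence $X^{-1}\le\frac1n\sum_iS_i^{-1}$, and inverting gives the lower bound. □

**Theorem 4** (Convergence). *The function $F$ has exactly one stationary point $X^*\in\mathcal S^d_{++}$. The iterates (7) converge to $X^*$ from every $X_0\in\mathcal S^d_{++}$.*

*Proof.* Choose $0<m\le M$ so that the interval $K=\{X:m\mathcal I\le X\le M\mathcal I\}$ contains $X_0$ and every $S_i$. The map $G$ is continuous. It is built from averages and two order-reversing inversions, so it preserves order and maps $K$ into $K$. Writing $G^t$ for its $t$-fold iterate, we find by induction that $G^t(m\mathcal I)$ increases, $G^t(M\mathcal I)$ decreases, and

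$$G^t(m\mathcal I)\le G^t(X)\le G^t(M\mathcal I)\qquad\text{for all }X\in K. \tag{9}$$

The two outer sequences converge, because their quadratic forms are monotone and bounded. Their limits $L\le U$ lie in $K$ and are fixed points of $G$ by continuity.

Subtract (8) at $U$ from (8) at $L$, and take the trace:

$$\sum_{i=1}^n\operatorname{Tr}\left(S_i^{1/2}\left[(S_i+L)^{-1}-(S_i+U)^{-1}\right]S_i^{1/2}\right)=0.$$

Since $L\le U$, each term is the trace of a positive semidefinite matrix. All these matrices must therefore vanish, which forces $L=U=:X^*$.

By (9), every orbit starting in $K$ converges to $X^*$. In particular, $X^*$ is the only fixed point in $K$. Since $K$ can be chosen to contain any two given fixed points, there is only one in $\mathcal S^d_{++}$. □

**Corollary 5.** *The limit $X^*$ is the unique global minimizer of $F$.*

*Proof.* If $F(X)\le F(S_1)$, then $J_{\ell d}(X,S_1)\le F(S_1)$. By (2), this confines $X$ to a fixed interval $e^{-r}S_1\le X\le e^rS_1$, which is a compact subset of $\mathcal S^d_{++}$. Hence $F$ attains its minimum. Every minimizer is stationary, and so equals $X^*$. □

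## 5 Conclusion

We proved both guarantees behind the JBLD metric tree from first principles. After a Cayley transform, the triangle inequality reduces to Cauchy–Schwarz for two pairs of matrices, with no separate scalar case and no eigenvalue rearrangement inequality. The centroid iterates lie between two monotone sequences, and the trace of the stationarity equation shows that these have the same limit.
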